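# A SHARP GOH INEQUALITY AND POINTWISE SECOND-ORDER CONDITIONS FOR THE MAYER PROBLEM WITH CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong local minimizers of the Mayer problem in $\mathbb R^n$ with closed control sets and dynamics that are measurable in time and $C^2$ in the state. The minimizer need not be singular. Take any measurable family of two-sided directions along which the decrease of the Hamiltonian is bounded, to second order, by a Legendre matrix. For a free endpoint and a $C^2$ cost, we prove that the squared norm of the Goh matrix, divided by the norm of the Legendre matrix and by a normalizing factor, has integral at most $2\pi(n-1)$. The constant is optimal for $n\ge3$. Hence the Goh condition holds at every instant, even an isolated one, where the coefficients of the directions are continuous and the Legendre matrix vanishes at least linearly. For singular directions we obtain a generalized Legendre-Clebsch condition that needs no regularity in time.

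Under an endpoint constraint with a Boltyanskii approximating cone, these conclusions hold, with some finite constant, for directions having a second order tangent. One multiplier serves for all such directions. Neither calmness nor normality is assumed.

**Key words.** Optimal control, Goh condition, generalized Legendre-Clebsch condition, Riccati inequality, endpoint constraint.

**AMS Mathematics Subject Classification.** Primary 49K15. Secondary 49N10.

## 1. Introduction

We are concerned with the Mayer problem

$$\min\{\varphi(x(1)) : x(1)\in K\} \tag{1.1}$$

over the trajectories of

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e. in }[0,1],\quad x(0)=x_0\in\mathbb R^n, \tag{1.2}$$

where the sets $U(t)\subset\mathbb R^m$ are closed. Let $(\bar x,\bar u)$ be a strong local minimizer, that is, optimal among feasible trajectories uniformly close to $\bar x$. Put $\mathcal H=\langle p,f\rangle$ and write $[t]$ for evaluation at $(t,\bar x(t),p(t),\bar u(t))$. When $K=\mathbb R^n$, the solution of

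$$-p'(t)=f_x[t]^*p(t) \tag{1.3}$$

with $p(1)=-\nabla\varphi(\bar x(1))$ satisfies the maximum principle

$$\mathcal H[t]=\max_{u\in U(t)}\mathcal H(t,\bar x(t),p(t),u)\quad\text{a.e.} \tag{1.4}$$

Frankowska and Tonon [14] extended the conditions of Goh [16] to constant closed control sets in three situations:

- (A) $U$ is arbitrary, and one considers the times when $\bar u(t)\in\operatorname{Int}U$;
- (B) $U$ is a convex polytope;
- (C) $U$ is of class $C^2$.

Let $\Pi(t)$ be the orthogonal projector onto the largest subspace tangent to $U$ at $\bar u(t)$. In case (A) put $\Pi(t)=0$ at boundary times. Let $C(t)$ be the Hessian of the oriented distance to $U$ at $\bar u(t)$ at the boundary times of case (C), and zero otherwise. The Goh and Legendre matrices are

$$\Theta=\Pi\big(\mathcal H_{xu}f_u-(\mathcal H_{xu}f_u)^*\big)\Pi,\qquad L=-\Pi\big(\mathcal H_{uu}-|\mathcal H_u|\,C\big)\Pi. \tag{1.5}$$

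In [14] the control is singular on a time interval, and $f_u[\cdot]$, $\mathcal H_{xu}[\cdot]$ are Lipschitz there. In case (C), $\bar u$ must be Lipschitz as well. The conclusion is that, almost everywhere, $\Theta=0$ and

$$R=\tfrac12f_u^*\mathcal H_{xx}f_u-\tfrac12\big(\tfrac d{dt}\mathcal H_{xu}\big)f_u-\mathcal H_{xu}f_xf_u+\tfrac12\mathcal H_{xu}\tfrac d{dt}f_u \tag{1.6}$$

is negative semi-definite on the range of $\Pi$, with a correction term in case (C).

We show that the Goh condition is the extreme case of an inequality satisfied by every strong local minimizer, singular or not. Let

$$\Phi'=-\Phi f_x[t],\quad\Phi(1)=I,\qquad -W'=Wf_x[t]+f_x[t]^*W+\mathcal H_{xx}[t], \tag{1.7}$$

with $W(1)=-\varphi''(\bar x(1))$. Set $\alpha=\Phi f_u\Pi$ and $\beta=(\Phi^*)^{-1}(\mathcal H_{xu}^*+Wf_u)\Pi$. For a free endpoint, under the standing assumptions of [14] alone, Theorem 3.2 gives

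$$\int_0^1\frac{\|\Theta(t)\|_{\rm tr}^2}{\|L(t)\|\,\big(|\alpha(t)|^2+|\beta(t)|^2\big)}\,dt\ \le\ 2\pi(n-1). \tag{1.8}$$

Here $\|\cdot\|_{\rm tr}$, $\|\cdot\|$ and $|\cdot|$ are the trace, operator and Euclidean norms. We agree that $0/0=0$ and $c/0=+\infty$ for $c>0$. The constant is the best possible for each $n\ge3$.

It follows that $\Theta=0$ almost everywhere on $\{L=0\}$. But (1.8) is also informative when this set is negligible. If $\alpha,\beta$ are continuous at $t_0$ and $L(t)=O(|t-t_0|)$, it forces $\Theta(t_0)=0$. The theorem is proved for arbitrary closed control sets, using directions tangent to the convexified dynamics, and needs no derivative of $f$ in $u$. Theorem 4.2 gives a form of the condition $R\le0$ that involves no time derivative. It thus applies in case (C) to merely measurable controls.

For endpoint constraints, [14] assumes that $K$ is smooth and that the problem is calm. Its conditions concern one of two auxiliary costates, which need not satisfy (1.4), and in general hold on smaller subspaces. Theorem 5.1 provides a single Pontryagin multiplier for which the integral in (1.8) is finite and the pointwise conditions hold. In cases (A)–(C) it covers the whole range of $\Pi$.

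The Goh condition on singular arcs has been studied extensively, see [4, 5, 8, 18]. Angrisani and Rampazzo [6] recently proved it for affine systems with $C^1$ fields and a target, along coordinate directions in which the control can be moved both ways. Jacobson type conditions under general control constraints are due to Lou [19] and to Frankowska and Hoehener [13]. These pointwise conditions concern directions that are exactly singular.

Closest to (1.8) is the work of Agrachev [1], continued by Baranzini [10]. For a regular extremal with piecewise analytic data, [1] shows that $\int\|L^{-1/2}\Theta L^{-1/2}\|_{\rm tr}\,dt$ governs the spectral asymptotics of the second variation. That is an asymptotic formula rather than a bound at minimizers. An isolated degeneracy of the Legendre condition is analyzed in [3] for analytic data and scalar variations, where $\Theta$ is trivially zero.

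Several tools below are borrowed. Matrix inequalities of bounded variation, and their derivation from value functions, come from singular linear-quadratic theory [12, 17, 20]. The angle $\operatorname{tr}\arctan M$ belongs to symplectic Sturm theory [7]; compare the Jacobi curves of [2]. Selecting a multiplier whose second variation has a sign on a subspace of finite codimension is the idea of the index conditions in [5, 9]. What is new, to our knowledge, is inequality (1.8) with its sharp constant, its consequence at isolated instants, and the generality of the constraints and of the time dependence.

Section 2 introduces the variations. Section 3 proves (1.8) and its sharpness, Section 4 derives the pointwise conditions, and Section 5 treats endpoint constraints.

## 2. Preliminaries

Let $B$ be the closed unit ball, $|E|$ the Lebesgue measure of $E$, and $\chi_E$ its characteristic function. We use two facts from [11, Chapter III] about a set-valued map from $[0,1]$ to a Euclidean space whose graph is Lebesgue$\,\otimes\,$Borel measurable. Its domain is measurable and carries a measurable selection. If its values are closed and nonempty, it has a pointwise dense sequence of measurable selections.

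Throughout the paper we assume that for some $\delta>0$:

(a) $f$ and the graph of $U(\cdot)$ are Lebesgue$\,\otimes\,$Borel measurable, and each $U(t)$ is closed;

(b) for a.e. $t$, the maps $f(t,\cdot,u)$, $u\in U(t)$, are $C^2$ near $\bar x(t)+\delta B$, and $f,f_x,f_{xx}$ are continuous on $(\bar x(t)+\delta B)\times U(t)$;

(c) the norm of $f(t,\cdot,\bar u(t))$ in $C^2(\bar x(t)+\delta B)$ is integrable.

The setting of [14] is covered by shrinking $\delta$ and taking $U(t)=U\cap(\bar u(t)+\delta B)$.

For $u\in U(t)$ define $g_{t,u}\in C^2(\delta B;\mathbb R^n)$ by

$$g_{t,u}(y)=f(t,\bar x(t)+y,u)-f(t,\bar x(t)+y,\bar u(t)).$$

The convex hull $G(t)$ of these maps contains $0$. Let $\mathcal J$ be the space of pairs $\xi=(a,A)$, with $a\in\mathbb R^n$ and $A$ an $n\times n$ matrix. Put

$$e_\varepsilon(g,\xi)=\|g\|_{C^2}+\big|\varepsilon^{-1}(g(0),g'(0))-\xi\big|.$$

In this section $p$ is any solution of (1.3), (1.4), and $W$ is any symmetric solution of the matrix equation in (1.7).

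**Definition 2.1.** We write $(\xi,\gamma)\in\mathcal S(t)$, where $\gamma\in\mathbb R$, if there are $g_\varepsilon\in G(t)$ such that, as $\varepsilon\to0+$,

$$e_\varepsilon(g_\varepsilon,\xi)+\big(-2\varepsilon^{-2}\langle p(t),g_\varepsilon(0)\rangle-\gamma\big)^+\to0. \tag{2.1}$$

We write $(\xi,c)\in\mathcal T(t)$, where $c\in\mathbb R^n$, if there are $g_\varepsilon\in G(t)$ such that

$$e_\varepsilon(g_\varepsilon,\xi)+\big|\varepsilon^{-2}(g_\varepsilon(0)-\varepsilon a)-c\big|\to0. \tag{2.2}$$

Finally, $(\xi,\gamma)\in\mathcal S_2(t)$ means that $\langle p(t),a\rangle=0$ and $-2\langle p(t),c\rangle\le\gamma$ for some $c$ with $(\xi,c)\in\mathcal T(t)$.

The set $\mathcal T(t)$ does not depend on $p$, and $\mathcal S_2(t)\subset\mathcal S(t)$. All three sets are convex. They are invariant when $\xi$ is multiplied by $\rho\ge0$ and the second component by $\rho^2$. By (1.4), every $(\xi,\gamma)\in\mathcal S(t)$ has $\gamma\ge0$ and $\langle p(t),a\rangle=0$. It suffices to verify (2.1) or (2.2) for $\varepsilon=1/k$, because piecewise affine interpolation in $\varepsilon$ preserves these limits.

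**Definition 2.2.** A *frame* is a measurable family of linear maps $\Xi(t):\mathbb R^r\to\mathcal J$ and symmetric matrices $L(t)$ such that, for a.e. $t$,

$$\big(\Xi(t)v,\langle L(t)v,v\rangle\big)\in\mathcal S(t)\quad\forall\,v\in\mathbb R^r.$$

It is *parabolic* if this holds with $\mathcal S_2(t)$.

For a measurable matrix $S(t)$, the pair $(\Xi S,S^*LS)$ is again a frame, parabolic if $(\Xi,L)$ is. So a frame may be rescaled to be bounded, restricted to a measurable set of times, or restricted to $\ker L(t)$.

For $\xi=(a,A)$ define, at time $t$,

$$\alpha_\xi=\Phi a,\qquad\beta_\xi=(\Phi^*)^{-1}(A^*p+Wa).$$

A frame determines $n\times r$ matrices $\alpha,\beta$ by $\alpha v=\alpha_{\Xi v}$ and $\beta v=\beta_{\Xi v}$. We set

$$\Theta=\beta^*\alpha-\alpha^*\beta,\qquad\mathfrak g=\frac{\|\Theta\|_{\rm tr}^2}{\|L\|(|\alpha|^2+|\beta|^2)}.$$

If $(a_i,A_i)$ is the image under $\Xi$ of the $i$-th basis vector, then $\Theta_{ij}=\langle p,A_ia_j-A_ja_i\rangle$, which is the costate applied to a Lie bracket. Rescaling the frame by a positive function does not change $\mathfrak g$.

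**Remark 2.3.** a) Suppose $f(t,\cdot,\cdot)$ is $C^2$ near $(\bar x(t),\bar u(t))$, and put $\Xi_0v=(f_u[t]v,f_{xu}[t]v)$. Assume $\mathcal H_u[t]v=0$ and that $U(t)$ contains points $\bar u(t)+\varepsilon v+\varepsilon^2w+o(\varepsilon^2)$. Taylor's formula gives

$$\big(\Xi_0v,\,-\langle\mathcal H_{uu}[t]v,v\rangle-2\mathcal H_u[t]w\big)\in\mathcal S_2(t).$$

In cases (A)–(C) this applies to every $v$ in the range of $\Pi(t)$. One takes $w=0$, except at the boundary times of case (C). There $w=-\frac12\langle Cv,v\rangle\nu$, where $\nu$ is the outer unit normal, and $\mathcal H_u=|\mathcal H_u|\nu^*$. Thus $\Xi_0\Pi$ and the matrix $L$ of (1.5) form a parabolic frame, whose $\Theta,\alpha,\beta$ are those of Section 1.

b) For such $f$, if $\mathcal H_u[t]=0$, then $(\Xi_0v,-\langle\mathcal H_{uu}[t]v,v\rangle)\in\mathcal S(t)$ for every adjacent tangent vector $v$, whatever the closed set $U(t)$.

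c) If $u$ is any maximizer in (1.4), the choice $g_\varepsilon=\varepsilon g_{t,u}$ shows that $((g_{t,u}(0),g'_{t,u}(0)),0)\in\mathcal S_2(t)$. Nontrivial frames can therefore exist even for finite $U$.

An *elementary perturbation* is a map $t\mapsto g_{t,u(t)}$, essentially bounded in $C^2$, where $u(\cdot)$ is a measurable selection of $U(\cdot)$. A *perturbation* is a convex combination of elementary ones with constant weights. Pasting perturbations along a finite measurable partition yields a perturbation: paste the controls and multiply the weights.

Take a dense sequence of selections of $U(\cdot)$, truncate each by using $\bar u$ where the $C^2$ norm exceeds a given integer, and form rational convex combinations. This gives perturbations $h^1,h^2,\dots$ whose values are dense in $G(t)$ for a.e. $t$.

**Lemma 2.4.** *The graphs of $\mathcal S$ and $\mathcal T$ are measurable. Given a measurable selection of $\mathcal S$ (resp. $\mathcal T$) and $\eta>0$, there are a set $E$ with $|E|<\eta$ and perturbations $g^k$ vanishing on $E$ such that (2.1) (resp. (2.2)) holds uniformly off $E$, with $\varepsilon=1/k$ and $g_\varepsilon=g^k(t)$.*

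*Proof.* Let $m_k$ be the infimum over $i$ of the expression in (2.1) or (2.2), evaluated at $\varepsilon=1/k$ and $h^i(t)$. It is jointly measurable, and the graph is the set where $m_k\to0$.

Along the selection, $m_k\to0$ uniformly off a set of measure less than $\eta/2$, by Egorov's theorem. Off a further set of measure less than $2^{-k-1}\eta$, finitely many $h^i$ suffice to attain $m_k$ up to $1/k$. Paste them, and use $0$ on the union $E$ of the exceptional sets. □

To a perturbation $g$ we associate the relaxed equation

$$y'=f(t,\bar x(t)+y,\bar u(t))-f[t]+g(t,y),\qquad y(0)=0. \tag{2.3}$$

For $\xi=(a,A)\in L^1([0,1];\mathcal J)$ put $z_\xi(t)=\int_0^t\alpha_\xi$, $y_\xi=\Phi^{-1}z_\xi$, and

$$\Omega(\xi)=\int_0^1\Phi\big(Ay_\xi+\tfrac12f_{xx}[t](y_\xi,y_\xi)\big)dt.$$

This is a continuous quadratic map from $L^1$ to $\mathbb R^n$. We have $p(t)=\Phi(t)^*p(1)$ and $\langle Wy_\xi,y_\xi\rangle'=2\langle Wa,y_\xi\rangle-\langle\mathcal H_{xx}y_\xi,y_\xi\rangle$. Therefore

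$$2\langle p(1),\Omega(\xi)\rangle+\langle W(1)z_\xi(1),z_\xi(1)\rangle=2\int_0^1\langle\beta_\xi,z_\xi\rangle dt. \tag{2.4}$$

**Lemma 2.5.** *Let $\varepsilon_k\to0+$, let $\xi_k$ be bounded in $L^\infty$, and let $g^k$ be perturbations with $e_{\varepsilon_k}(g^k(\cdot),\xi_k(\cdot))\to0$ in $L^\infty$. For large $k$ the solutions $y_k$ of (2.3) exist on $[0,1]$, satisfy $y_k=\varepsilon_ky_{\xi_k}+o(\varepsilon_k)$ uniformly, and*

$$y_k(1)=\int_0^1\Phi(t)g^k(t,0)\,dt+\varepsilon_k^2\,\Omega(\xi_k)+o(\varepsilon_k^2).$$

*Proof.* Gronwall's lemma gives existence and $\|y_k\|_\infty=O(\varepsilon_k)$. Let $\omega(t,\cdot)$ be the modulus of continuity of $f_{xx}(t,\cdot,\bar u(t))$. Then

$$y_k'=f_x[t]y_k+g^k(t,0)+g^k_y(t,0)y_k+\tfrac12f_{xx}[t](y_k,y_k)+r_k,$$

where $|r_k|\le(\omega(t,|y_k|)+\|g^k(t)\|_{C^2})|y_k|^2$. By (c) and dominated convergence, $\int|r_k|=o(\varepsilon_k^2)$. Variation of constants yields the first expansion, and substituting it yields the second. □

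The next lemma is the classical chattering approximation [15].

**Lemma 2.6.** *Let $g^\zeta=\sum_{i=1}^N\theta_i(\zeta)g_i$ be convex combinations of fixed elementary perturbations, with weights continuous in a parameter $\zeta$ from a compact set. Suppose the solutions $y^\zeta$ of (2.3) stay in $\frac\delta2B$. Then $\bar x+y^\zeta$ is the limit, uniformly in $(t,\zeta)$, of trajectories of (1.2) that depend continuously on $\zeta$.*

*Proof.* Divide $[0,1]$ into $l$ equal intervals. On each, apply the $N$ controls successively for the times $\theta_i(\zeta)/l$. Let $\chi_i$ indicate when the $i$-th control is used. The functions $g_i(\cdot,y^\zeta(\cdot))$ form a compact subset of $L^1$. Hence $\int_0^t(\chi_i-\theta_i)g_i(s,y^\zeta(s))ds\to0$ uniformly in $(t,\zeta)$ as $l\to\infty$. Moreover $\chi_i\in L^1$ is continuous in $\zeta$. Gronwall's lemma gives both assertions. □

## 3. Second order conditions for arbitrary control constraints

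In Sections 3 and 4, $K=\mathbb R^n$, $\varphi$ is $C^2$ near $\bar x(1)$, $p(1)=-\nabla\varphi(\bar x(1))$ and $W(1)=-\varphi''(\bar x(1))$. By Lemma 2.6, every sufficiently small solution of (2.3) satisfies

$$\varphi(\bar x(1)+y(1))\ge\varphi(\bar x(1)). \tag{3.1}$$

Applying Lemma 2.5 to $\varepsilon^2\chi_Eh^i$ and $\xi=0$, for all $E$ and $i$, confirms (1.4) under (a)–(c).

**Definition 3.1.** A *Riccati pair* for a frame on an open interval $I$ consists of a subspace $V\subset\mathbb R^n$ and a nonincreasing family of symmetric operators $M(t):V\to V$ such that, for a.e. $t\in I$, $\alpha(t)\mathbb R^r\subset V$ and

$$\langle M'(t)\zeta,\zeta\rangle+2\langle(\beta(t)+M(t)\alpha(t))v,\zeta\rangle\le\langle L(t)v,v\rangle\quad\forall\,\zeta\in V,\ v\in\mathbb R^r. \tag{3.2}$$

**Theorem 3.2.** *Assume (a)–(c), $K=\mathbb R^n$, and that $\varphi$ is $C^2$ near $\bar x(1)$. If $(\bar x,\bar u)$ is a strong local minimizer, then every frame satisfies*

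$$\int_0^1\mathfrak g(t)\,dt\le2\pi(n-1). \tag{3.3}$$

*Moreover, finitely many points divide $[0,1]$ into open intervals on each of which the frame has a Riccati pair with $M\ge0$. For a.e. $t$ this pair also satisfies*

$$\alpha_\xi\in V\ \text{ and }\ \langle\beta_\xi+M(t)\alpha_\xi,\alpha_\xi\rangle\le0\quad\text{whenever }(\xi,0)\in\mathcal S(t). \tag{3.4}$$

**Remark 3.3.** By Remark 2.3 a), (3.3) contains (1.8). Condition (3.4) allows one-sided directions. Dropping the nonnegative term $\langle M\alpha_\xi,\alpha_\xi\rangle$ leaves $\langle A^*p+Wa,a\rangle\le0$, the Jacobson type inequality of [13].

For a bounded frame and $v\in L^\infty$ write

$$Q_s^t(\zeta,v)=\int_s^t\big(2\langle\beta v,z\rangle-\langle Lv,v\rangle\big)d\tau,\qquad z'=\alpha v,\quad z(s)=\zeta.$$

**Lemma 3.4.** *(i) Let $q$ be a quadratic form on a vector space $X$, and let $\ell$ be a linear map of $X$ onto a finite dimensional space $V$. If $m(\zeta)=\sup\{q(x):\ell x=\zeta\}$ is finite on $V$, then $m$ is a quadratic form.*

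*(ii) Consider a bounded frame with $\alpha(t)\mathbb R^r\subset V$ a.e. in $I$. Suppose symmetric operators $M(t)$ on $V$ satisfy*

$$\langle M(s)\zeta,\zeta\rangle\ge Q_s^t(\zeta,v)+\langle M(t)z(t),z(t)\rangle \tag{3.5}$$

*for all $s<t$ in $I$, $\zeta\in V$ and $v\in L^\infty$. Then $(V,M)$ is a Riccati pair.*

*Proof.* (i) Taking suprema in the parallelogram identity for $q$ gives the same identity for $m$. If $\sigma$ is a linear right inverse of $\ell$, then $m-q\circ\sigma$ is a finite-valued supremum of affine functions. So $m$ is continuous, and hence quadratic.

(ii) The choice $v=0$ shows that $M$ is nonincreasing, hence differentiable a.e. Let $s$ be a point of differentiability and a Lebesgue point of $\alpha,\beta,L$. Take $v$ constant, divide (3.5) by $t-s$, and let $t\to s+$. □

The following estimate bounds the Goh matrix by the speed of a bounded monotone angle.

**Lemma 3.5.** *If $(V,M)$ is a Riccati pair on $I$, then*

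$$\mathfrak g(t)\le-4\,\frac d{dt}\operatorname{tr}\arctan M(t)\quad\text{a.e. in }I.$$

*Proof.* Fix $t$ as in Definition 3.1. Let $\tilde\beta$ be $\beta$ followed by the orthogonal projection onto $V$, and put $P=\tilde\beta+M\alpha$. Take $v=P^*\zeta/h$ in (3.2), with $h>\|L\|$, and let $h\to\|L\|$. This gives

$$PP^*\le-\|L\|\,M'. \tag{3.6}$$

Set $Y=(I+M^2)^{-1/2}$ and

$$\begin{pmatrix}\alpha_1\\\beta_1\end{pmatrix}=\begin{pmatrix}Y&-YM\\YM&Y\end{pmatrix}\begin{pmatrix}\alpha\\\tilde\beta\end{pmatrix}.$$

The block matrix is orthogonal, so $|\alpha_1|^2\le|\alpha|^2+|\beta|^2$. Since $MY^2$ is symmetric and $\alpha$ takes values in $V$,

$$\beta_1^*\alpha_1-\alpha_1^*\beta_1=\tilde\beta^*(I+M^2)Y^2\alpha-\alpha^*(I+M^2)Y^2\tilde\beta=\Theta.$$

Hence $\|\Theta\|_{\rm tr}\le2|\alpha_1||\beta_1|$. Finally $\beta_1=YP$, and (3.6) yields

$$|\beta_1|^2=\operatorname{tr}(YPP^*Y)\le-\|L\|\operatorname{tr}\big((I+M^2)^{-1}M'\big)=-\|L\|\,\frac d{dt}\operatorname{tr}\arctan M.$$

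Combining the three estimates proves the lemma. □

*Proof of Theorem 3.2.* After rescaling we may suppose the frame bounded.

Let $(\xi,\gamma)$ be a bounded measurable selection of $\mathcal S$, and take $E$, $g^k$ from Lemma 2.4. Put $\tilde\xi=\chi_{E^c}\xi$. By (3.1), Lemma 2.5 and (2.4),

$$0\ge\int_0^1\langle p,g^k(t,0)\rangle dt+k^{-2}\int_0^1\langle\beta_{\tilde\xi},z_{\tilde\xi}\rangle dt+o(k^{-2}).$$

Multiply by $2k^2$, let $k\to\infty$, and then let $|E|\to0$. We obtain

$$2\int_0^1\langle\beta_\xi,z_\xi\rangle dt\le\int_0^1\gamma\,dt. \tag{3.7}$$

Let $H=p(1)^\perp$. Since $\langle p(1),\alpha_\xi\rangle=\langle p(t),a\rangle=0$, the curve $z_\xi$ stays in $H$. For $\zeta\in H$ define

$$m(t,\zeta)=\sup_vQ_t^1(\zeta,v)\in[0,+\infty].$$

Apply (3.7) to the selection equal to $(\xi,\gamma)$ before $t$ and to $(\Xi v,\langle Lv,v\rangle)$ after $t$. Taking the supremum over $v$ gives

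$$\int_0^t\big(2\langle\beta_\xi,z_\xi\rangle-\gamma\big)d\tau+m(t,z_\xi(t))\le0. \tag{3.8}$$

In particular $m(t,0)=0$. The function $m(t,\cdot)$ is convex, even and homogeneous of degree two. So the set $V(t)$ where it is finite is a subspace. By Lemma 3.4 (i), $m(t,\zeta)=\langle M(t)\zeta,\zeta\rangle$ on $V(t)$, with $M(t)\ge0$.

Concatenating controls gives $m(s,\zeta)\ge Q_s^t(\zeta,v)+m(t,z(t))$ for $s<t$. Thus $m$ is nonincreasing in $t$, and $V(t)$ is nondecreasing. Apart from finitely many points, $[0,1]$ is therefore a finite union of open intervals on which $V(t)$ is a constant $V$. On such an interval (3.8) shows that $z_\xi(t)\in V$, hence $\alpha_\xi\in V$ a.e. This applies to the columns of $\alpha$. By Lemma 3.4 (ii), $(V,M)$ is a Riccati pair.

Suppose next that $\gamma=0$, and let $t$ be a Lebesgue point of $(\alpha_\xi,\beta_\xi)$ in one of these intervals. Apply (3.8) to $\chi_{[t-h,t]}\xi$, divide by $h^2$, and let $h\to0+$. This gives (3.4) for $\xi(t)$. If (3.4) failed on a set of times of positive measure, measurable selection and rescaling would produce a bounded selection contradicting what was just proved.

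It remains to prove (3.3). If $p(1)=0$, then $p\equiv0$ and $\Theta=0$. Otherwise $\dim H=n-1$. For $1\le i\le n-1$ let

$$\mu_i(t)=\inf_{H'\subset H,\ \dim H'=i}\ \ \sup_{\zeta\in H',\,|\zeta|=1}m(t,\zeta).$$

These numbers are the eigenvalues of $M(t)$, completed by $+\infty$, and they are nonincreasing in $t$. So $\vartheta=\sum_i\arctan\mu_i$ is nonincreasing with values in $[0,(n-1)\pi/2]$. On each of the above intervals it differs from $\operatorname{tr}\arctan M$ by a constant. Lemma 3.5 gives

$$\int_0^1\mathfrak g\,dt\le4(\vartheta(0)-\vartheta(1))\le2\pi(n-1).\qquad\square$$

The next result realizes prescribed Goh and Legendre matrices at a minimizer.

**Proposition 3.6.** *Let $n\ge3$, and let $\mu\ge0$ and $h$ be bounded measurable functions with $h>0$ a.e. and $\int_0^1\mu^2/h<(n-1)\pi/4$. There is a free endpoint problem in $\mathbb R^n$, with $U$ the unit disc, for which $\bar u=0$ is globally optimal and the frame of Remark 2.3 a) satisfies*

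$$L=hI,\qquad\Theta_{12}=2\mu,\qquad\mathfrak g=\frac{8\mu^2}{h(1+\mu^2)}.$$

*Consequently the constant in (3.3) cannot be lowered.*

*Proof.* Put $d=n-1$, and let $e_1,\dots,e_d$ be the canonical basis of $\mathbb R^d$. Divide $[0,1]$ into intervals $I_1,\dots,I_d$ carrying equal integrals of $\mu^2/h$. On $I_l$ call the indices $l$ and $l+1$ (mod $d$) active, and denote them by $i<j$.

Let $\theta_l(t)$ be the integral of $\mu^2/h$ over the times in $[t,1]$ when $l$ is active. Each index is active on two intervals, so $0\le\theta_l\le\theta_l(0)<\pi/2$. Write $c_l=\cos\theta_l$ and $s_l=\sin\theta_l$, and define $d\times2$ matrices

$$\alpha=[\,c_ie_i+\mu s_je_j,\ \ c_je_j-\mu s_ie_i\,],\qquad\beta=[\,-s_ie_i+\mu c_je_j,\ \ -s_je_j-\mu c_ie_i\,].$$

The matrix $M=\operatorname{diag}(\tan\theta_l)$ is absolutely continuous, and $M(1)=0$. We have $P:=\beta+M\alpha=\mu[\,e_j/c_j,\,-e_i/c_i\,]$, so $PP^*=-hM'$.

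Minimize $x_n(1)$, where $x=(z,x_n)$, $x(0)=0$ and

$$z'=\alpha u,\qquad x_n'=\tfrac h2|u|^2-\langle\beta u,z\rangle.$$

Along any trajectory,

$$\big(x_n-\tfrac12\langle Mz,z\rangle\big)'=\frac{|hu-P^*z|^2}{2h}\ge0.$$

Hence $x_n(1)\ge0$, and $\bar u=0$ is optimal. Here $p=(0,-1)$, $\Phi=I$ and $W=0$. So $\alpha,\beta$, completed by a zero row, are the matrices of the frame, and $L=hI$. Direct computation gives $\Theta_{12}=2\mu$, $\|\Theta\|_{\rm tr}=4\mu$ and $|\alpha|^2+|\beta|^2=2(1+\mu^2)$.

For the last assertion take constants with $\mu\to0$ and $\mu^2/h\to(n-1)\pi/4$ from below. □

## 4. Second order conditions at singular times

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, consider a frame for which $\alpha,\beta$ are continuous at $t_0\in[0,1]$. If $1/\|L\|$ is not integrable on any neighborhood of $t_0$, in particular if $L(t)=O(|t-t_0|)$, then $\Theta(t_0)=0$.*

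*Proof.* Otherwise $\mathfrak g\ge c/\|L\|$ near $t_0$ for some $c>0$, whereas $\mathfrak g$ is integrable. □

For instance, suppose that near $t_0$ the control is interior, $f_u[\cdot]$ and $\mathcal H_{xu}[\cdot]$ are continuous, and $\mathcal H_{uu}[\cdot]$ is Lipschitz. Then the single equality $\mathcal H_{uu}[t_0]=0$ makes $\mathcal H_{xu}[t_0]f_u[t_0]$ symmetric.

The nonintegrability assumption is sharp. If $1/h$ is integrable, Proposition 3.6 with $n=3$ and a small constant $\mu>0$ gives a minimizer with continuous $\alpha,\beta$, with $L=hI$, and with $\Theta\ne0$ everywhere.

Recall that an approximate limit at $t$ is a limit along a measurable set of density one at $t$.

**Theorem 4.2.** *Under the assumptions of Theorem 3.2, let $(\Xi,0)$ be a frame. For a.e. $t$ we have $\Theta(t)=0$, and*

$$\Gamma(t)=\operatorname*{ap\,lim}_{s\to t}\ \frac{\beta(t)^*\alpha(s)-\alpha(t)^*\beta(s)}{s-t}$$

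*exists, is symmetric and is negative semi-definite.*

*Proof.* Consider an interval with a Riccati pair. As $L=0$ and $v$ is arbitrary, (3.2) shows that the range of $\beta+M\alpha$ is orthogonal to $V$ a.e. For $s,t$ outside a null set it follows that

$$\beta(t)^*\alpha(s)-\alpha(t)^*\beta(s)=\alpha(t)^*\big(M(s)-M(t)\big)\alpha(s).$$

The choice $s=t$ gives $\Theta(t)=0$. At almost every $t$, $M$ is differentiable and the measurable map $\alpha$ is approximately continuous. There $\Gamma=\alpha^*M'\alpha\le0$. □

**Remark 4.3.** a) Any frame may be restricted to $\ker L(t)$. The theorem therefore covers partially singular controls, with no assumption on the rank of $L$ or on the regularity of its kernel.

b) Let $a,b$ be the matrices with columns $a_i$ and $A_i^*p$. Suppose that on a measurable set $E$ they agree with absolutely continuous maps, whose derivatives we denote by $a',b'$. By (1.7), a.e. in $E$,

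$$\Gamma=\beta^*\alpha'-\alpha^*\beta'=a^*\mathcal H_{xx}a+b^*a'-a^*b'-b^*f_xa-a^*f_x^*b.$$

In cases (A) and (B), $\Pi(t)$ takes finitely many values. If $f_u[\cdot]$ and $\mathcal H_{xu}[\cdot]$ are Lipschitz on the singular interval, we obtain $\langle\Gamma v,v\rangle=2\langle R\,\Pi v,\Pi v\rangle$ there. This gives Theorems 3.1 and 4.3 of [14].

In case (C), composing the frame with a Lipschitz basis of the tangent space gives the boundary statement of [14, Theorem 5.7]. Theorem 4.2 allows any measurable basis, and the existence of $\Gamma$ is then a consequence of optimality.

## 5. Mayer's problem with endpoint constraints

Let $K\subset\mathbb R^n$ be arbitrary. Fix a *Boltyanskii cone* $\mathcal K$ to $K$ at $\bar x(1)$. This is a convex cone for which there is a continuous map $\psi$, from a neighborhood of $0$ in $\mathcal K$ into $K$, with $\psi(k)=\bar x(1)+k+o(|k|)$. The tangent cone to a closed convex set, or to a set of class $C^2$, is an example. Denote the polar cone by $\mathcal K^-$. In this section $W(1)=0$.

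**Theorem 5.1.** *Assume (a)–(c) and that $\varphi$ is $C^1$ near $\bar x(1)$. Let $(\bar x,\bar u)$ be a strong local minimizer of (1.1). There exist $\lambda\ge0$, a solution $p$ of (1.3), (1.4) with*

$$(\lambda,p)\ne0,\qquad-p(1)\in\lambda\nabla\varphi(\bar x(1))+\mathcal K^-,$$

*and an integer $N$ with the following property. For every parabolic frame associated with $p$, the interval $[0,1]$ splits into at most $N$ intervals, on the interior of each of which the frame has a Riccati pair. Hence*

$$\int_0^1\mathfrak g(t)\,dt\le4\pi nN,$$

*and the conclusions of Corollary 4.1 and Theorem 4.2 hold for parabolic frames.*

The number $N$ does not depend on the frame, but the proof gives no explicit value for it. We shall need to switch off a variation on a small set while preserving finitely many linear relations.

**Lemma 5.2.** *Let $F\subset L^1([0,1];\mathcal J)$ be a closed subspace of finite codimension, $\xi\in F$ and $0<\eta<1$. For every $E$ of sufficiently small measure there is a simple function $\rho$ with $\rho=0$ on $E$, $|\rho-1|\le\eta$ off $E$, and $\rho\xi\in F$.*

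*Proof.* Write $F=\ker\ell$, with $\ell$ continuous and of finite rank. Choose simple functions $\rho_i$ such that the vectors $\ell(\rho_i\xi)$ form a basis of $X=\{\ell(\rho\xi):\rho\text{ simple}\}$. For small $|E|$, the vectors $\ell(\chi_{E^c}\rho_i\xi)\in X$ are close to this basis, and $\ell(\chi_E\xi)\in X$ is small. So $\ell(\chi_E\xi)=\sum s_i\ell(\chi_{E^c}\rho_i\xi)$ with small $s_i$. Take $\rho=\chi_{E^c}(1+\sum s_i\rho_i)$. □

*Proof of Theorem 5.1.*

**Step 1. A cone of variations.** Let $\mathcal V$ be the set of bounded measurable $w=(\xi,c)$ for which (2.2) holds in $L^\infty$ along some perturbations $g^\varepsilon$. We may take $g^\varepsilon$ piecewise affine in $\varepsilon$, with nodes $1/k$, and equal to zero off the support $\{w\ne0\}$.

By pasting, $\mathcal V$ is stable under sums of elements with disjoint supports. It is also stable under $\rho\cdot w=(\rho\xi,\rho^2c)$ for simple $\rho\ge0$. Put

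$$q(w)=\int_0^1\Phi c\,dt+\Omega(\xi),\qquad\hat q(w)=\big(\langle\nabla\varphi(\bar x(1)),q(w)\rangle,\ q(w)\big)\in\mathbb R^{1+n}.$$

Let $\mathcal F$ be the family of closed subspaces of $L^1([0,1];\mathcal J)$ of finite codimension on which $z_\xi(1)=0$. For $F\in\mathcal F$ and measurable $E$, let $\mathcal V(F,E)$ consist of the $w\in\mathcal V$ that vanish off $E$ and have $\xi\in F$. With $C_0=\mathbb R_+\times(-\mathcal K)$, define the closed cones

$$\mathcal A(F,E)=\operatorname{cl}\big(\hat q(\mathcal V(F,E))+C_0\big),\qquad D(E)=\bigcap_{F\in\mathcal F}\mathcal A(F,E).$$

Let $D$ be the set of vectors that belong to $D(E)$ for sets $E$ of arbitrarily small measure. Clearly $C_0\subset D$.

Choose a dense sequence $(d_i)$ in $D$, and sets $E_{il}$ with $|E_{il}|<2^{-i-l}$ and $d_i\in D(E_{il})$. The sets $E_k=\bigcup_{i\ge1,\,l>k}E_{il}$ decrease, their measures tend to zero, and $D=\bigcap_kD(E_k)$. So $D$ is a closed cone.

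**Step 2. Superposition.** Suppose $E$ contains some $E_k$. Let $w_1,\dots,w_r\in\mathcal V(F,E)$, $r\ge0$, have disjoint supports, and let $d\in D$, $\eta>0$. We claim that there are $\tilde w_1,\dots,\tilde w_{r+1}\in\mathcal V(F,E)$ with disjoint supports, and $\kappa\in C_0$, such that for all $s\in[0,1]^{r+1}$

$$\Big|\hat q\Big(\sum_{i\le r+1}s_i\cdot\tilde w_i\Big)+s_{r+1}^2(\kappa-d)-\hat q\Big(\sum_{i\le r}s_i\cdot w_i\Big)\Big|\le\eta. \tag{5.1}$$

For large $l\ge k$, Lemma 5.2 gives $\tilde w_i=\rho_i\cdot w_i\in\mathcal V(F,E)$, $i\le r$, vanishing on $E_l$ and as close to $w_i$ in $L^1$ as we wish. Fix them so that replacing $w_i$ by $\tilde w_i$ changes the last term of (5.1) by at most $\eta/2$.

Denote the polar form of $\Omega$ by $\Omega(\cdot,\cdot)$. The subspace

$$F'=\{\xi\in F:\Omega(\xi,\tilde\xi_i)=0,\ i\le r\}$$

belongs to $\mathcal F$. As $d\in D(E_l)$, there are $\tilde w_{r+1}\in\mathcal V(F',E_l)$ and $\kappa\in C_0$ with $|\hat q(\tilde w_{r+1})+\kappa-d|\le\eta/2$. The cross terms involving $\tilde w_{r+1}$ vanish, and (5.1) follows.

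The case $r=1$, $s=(1,1)$ yields

$$\mathcal A(F,E)+D\subset\mathcal A(F,E)\quad\text{whenever }E\supset E_k\text{ for some }k. \tag{5.2}$$

In particular $D$ is convex.

**Step 3. The cone $D$ is not all of $\mathbb R^{1+n}$.** Suppose it is. Let $b_1,\dots,b_{2n+2}$ be the vectors $\pm2e_l$, where $(e_l)$ is the canonical basis. Repeated use of (5.1) gives $w_i\in\mathcal V$ with disjoint supports and $z_{\xi_i}(1)=0$, and $\kappa_i=(r_i,-k_i)\in C_0$, such that

$$\Big|\hat q\Big(\sum\sqrt{\sigma_i}\cdot w_i\Big)+\sum\sigma_i(\kappa_i-b_i)\Big|\le\tfrac14\qquad\forall\,\sigma\in[0,1]^{2n+2}.$$

For $\zeta$ in the unit ball of $\mathbb R^{1+n}$, give $b_i=\pm2e_l$ the weight $\sigma_i=\frac12\pm\frac14\zeta_l$. Then $\sum\sigma_ib_i=\zeta$.

Let $g_i^\varepsilon$ be the perturbations associated with $w_i$, and put $g^{\varepsilon,\zeta}=\sum_ig_i^{\varepsilon\sqrt{\sigma_i}}$. By Lemma 2.5, the corresponding solution of (2.3) satisfies, uniformly in $\zeta$,

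$$\|y\|_\infty=O(\varepsilon),\qquad y(1)=\varepsilon^2q\Big(\sum\sqrt{\sigma_i}\cdot w_i\Big)+o(\varepsilon^2).$$

Since $\sigma_i\ge\frac14$, for fixed $\varepsilon$ only finitely many elementary perturbations are involved, with weights continuous in $\zeta$. Lemma 2.6 provides trajectories $x^\zeta$ of (1.2), continuous in $\zeta$ and within $\varepsilon^3$ of $\bar x+y$. For small $\varepsilon$ the continuous map

$$\Psi(\zeta)=\varepsilon^{-2}\Big(\varphi(x^\zeta(1))-\varphi(\bar x(1))+\varepsilon^2\sum\sigma_ir_i,\ \ x^\zeta(1)-\psi\big(\varepsilon^2\textstyle\sum\sigma_ik_i\big)\Big)$$

satisfies $|\Psi(\zeta)-\zeta|\le\frac12$. Brouwer's theorem, applied to $\zeta\mapsto\zeta-\Psi(\zeta)+(-\frac12,0)$, gives a point with $\Psi(\zeta)=(-\frac12,0)$. Then $x^\zeta(1)\in K$ and $\varphi(x^\zeta(1))<\varphi(\bar x(1))$, contradicting optimality.

**Step 4. The multiplier.** Let $D_0=D\cap(-D)$. By Step 3, $D_0^\perp\ne\{0\}$. The closed convex cone $D\cap D_0^\perp$ is pointed. So there is a nonzero $\nu=(-\lambda,\nu_1)\in D_0^\perp$ with

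$$\langle\nu,d\rangle<0\qquad\forall\,d\in D\setminus D_0. \tag{5.3}$$

Set $p(t)=\Phi(t)^*(\nu_1-\lambda\nabla\varphi(\bar x(1)))$. Then $(\lambda,p)\ne0$ and $\langle\nu,\hat q(w)\rangle=\langle p(1),q(w)\rangle$. The inclusion $C_0\subset D$ gives $\lambda\ge0$ and the transversality condition.

Let $\tau<1$ be a Lebesgue point of $\Phi h^i(\cdot,0)$. The pair $w_s=(0,s^{-1}\chi_{[\tau,\tau+s]}h^i(\cdot,0))$ lies in $\mathcal V$, with perturbations $\varepsilon^2s^{-1}\chi_{[\tau,\tau+s]}h^i$. The limit of $\hat q(w_s)$ as $s\to0+$ belongs to $D$. Thus $\langle p(\tau),h^i(\tau,0)\rangle\le0$, and (1.4) follows by density.

**Step 5. A second order inequality.** We claim that each $\tau\in[0,1]$ has a neighborhood $I$ such that, for some $F\in\mathcal F$,

$$\langle p(1),q(w)\rangle\le0\qquad\forall\,w\in\mathcal V(F,I). \tag{5.4}$$

Suppose this fails at $\tau$, and put $I_k=[\tau-1/k,\tau+1/k]\cap[0,1]$. Consider the compact sets

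$$Z(F,k)=\{d\in\mathcal A(F,E_k\cup I_k)\cap D_0^\perp:\ |d|=1,\ \langle\nu,d\rangle\ge0\}.$$

Take $w\in\mathcal V(F,I_k)$ with $\langle\nu,\hat q(w)\rangle>0$. The projection of $\hat q(w)$ onto $D_0^\perp$ has the same scalar product with $\nu$, and it lies in $\mathcal A(F,E_k\cup I_k)$ by (5.2). Hence every $Z(F,k)$ is nonempty.

Since $Z(F\cap F',\max(k,k'))\subset Z(F,k)\cap Z(F',k')$, all these sets have a common point. This point lies in $D\setminus D_0$ and contradicts (5.3). The claim is proved.

By compactness there are one $F\in\mathcal F$ and an integer $N_0$ such that (5.4) holds for each interval $I=[(l-1)/N_0,\,l/N_0]$. Fix such an $I$. Let $(\xi,\gamma)$ be a bounded measurable selection of $\mathcal S_2$ that vanishes off $I$ and has $\xi\in F$. Select a measurable $c$, zero off $I$, with $(\xi,c)\in\mathcal T$ and $-2\langle p,c\rangle\le\gamma$.

By Lemma 2.4, $\chi_{E^c}(\xi,c)\in\mathcal V$ for sets $E$ of arbitrarily small measure, chosen so that $c$ is bounded off $E$. With $\rho$ from Lemma 5.2, (5.4) gives $2\langle p(1),\Omega(\rho\xi)\rangle\le\int\rho^2\gamma$. Let $\eta$ and $|E|$ tend to zero and use (2.4). We obtain

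$$2\int_0^1\langle\beta_\xi,z_\xi\rangle dt\le\int_0^1\gamma\,dt. \tag{5.5}$$

**Step 6. Riccati pairs.** Take a parabolic frame, rescaled to be bounded, and let $N_1$ be the codimension of $F$. Call a compact interval $J\subset I$ *bad* if some $v\in L^\infty$ vanishing off $J$ satisfies $\int\alpha v=0$ and $Q_0^1(0,v)>0$.

There cannot be $N_1+1$ disjoint bad intervals. Otherwise a nontrivial combination $v=\sum s_iv_i$ of their controls would satisfy $\Xi v\in F$. The state generated by $v_i$ vanishes off its interval, so $Q_0^1(0,v)=\sum s_i^2Q_0^1(0,v_i)>0$. This contradicts (5.5).

Let $\tau_1$ be the infimum of the right endpoints of the bad intervals, if there are any. Those not containing $\tau_1$ lie strictly to its right, and at most $N_1-1$ of them can be disjoint. By induction, some set of at most $N_1$ points meets every bad interval.

Let $(\tau,\tau')$ be one of the open intervals into which these points divide $I$. For $t\in(\tau,\tau')$ let $V_-(t)$ and $V_+(t)$ be the subspaces formed by the integrals $\int\alpha v$, with $v$ compactly supported in $(\tau,t]$ and in $[t,\tau')$ respectively. Both are monotone in $t$. So at most $2n$ further points divide $(\tau,\tau')$ into open intervals on which both are constant.

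On one of these intervals put $V=V_-\cap V_+$. For $s<t$ in it, $\int_s^t\alpha v\in V$, so $\alpha$ takes values in $V$ a.e. For $\zeta\in V$ define

$$m(t,\zeta)=\sup\{Q_t^{\tau'}(\zeta,v):\ v\text{ and }z\text{ vanish near }\tau'\}.$$

The set of competitors is nonempty because $-\zeta\in V_+$. To bound it above, prefix to each competitor a fixed control, compactly supported in $(\tau,t]$, that steers $0$ to $\zeta$. Such a control exists because $\zeta\in V_-$. The total value is nonpositive, since $(\tau,\tau')$ contains no bad interval. Thus $m(t,\cdot)$ is finite.

By Lemma 3.4 (i), $m(t,\zeta)=\langle M(t)\zeta,\zeta\rangle$. Concatenation gives (3.5), so $(V,M)$ is a Riccati pair. This proves the main assertion with $N=N_0(N_1+1)(2n+1)$.

On each interval $\operatorname{tr}\arctan M$ is nonincreasing and varies by at most $n\pi$. Lemma 3.5 then bounds $\int\mathfrak g$ by $4\pi nN$. The proofs of Corollary 4.1 and Theorem 4.2 used only the integrability of $\mathfrak g$ and the Riccati pairs, so they apply unchanged. □

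**Example 5.3.** Minimize $x_3(1)$ subject to $x(0)=0$, $x_1(1)=x_2(1)=0$, $|u|\le1$ and

$$x_1'=u_1,\qquad x_2'=u_2,\qquad x_3'=(t-\tfrac12)^2|u|^2+\kappa(x_1u_2-x_2u_1).$$

The control $\bar u=0$ satisfies the maximum principle, and its multipliers are $p=(0,0,-\lambda)$ with $\lambda>0$. Since $\mathcal H_{uu}[t]<0$ for $t\ne\frac12$, there is no singular arc, and the pointwise conditions of [14] do not apply. However $L(t)=O(|t-\frac12|)$ and $|\Theta_{12}|=2\lambda|\kappa|$. By Theorem 5.1, $\bar u$ is not a strong local minimizer for any $\kappa\ne0$.
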